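# On the comparative stability of parameter-dependent network centrality rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A walk-based centrality measure is specified by a power series $f$ with positive coefficients $f_k$ and by a parameter. As the parameter grows, pairs of nodes swap places in the ranking. We ask for which $f$ and $g$ the $f$-ranking makes no more swaps than the $g$-ranking on every connected simple graph. For total communicability and for subgraph centrality, we prove that this happens exactly when the multipliers $f_k/g_k$, from the first relevant walk length on, never increase the number of sign changes of a polynomial on the positive axis. If $\sum g_k^{1/(2k)}=\infty$, this means that $g_k/f_k$ is interpolated by a Laguerre–Pólya function that is positive from that length on.

Thus the resolvent never makes more swaps than the exponential, the Mittag-Leffler function $E_\alpha$ ($\alpha>0$) has this property only when $1/\alpha$ is an integer, and no function is the most stable. If swaps are weighted by their position in the ranking, with nonconstant weights, no two inequivalent functions are comparable. The main tool is a construction of simple graphs in which a few leading nodes have nearly prescribed walk count differences and no other pair ever swaps.

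## 1. Introduction

Many methods for ranking the nodes of a network count walks, with a weight that depends on the length of the walk. Katz centrality [15], subgraph centrality [12] and total communicability [6] are the best known. Each has the form $f(tA)\mathbf 1$ or $\operatorname{diag}f(tA)$, where $A$ is the adjacency matrix, $f$ is a power series and $t>0$ is a parameter.

Benzi and Klymko [7] showed that, for a large class of $f$ and primitive $A$, the ranking moves from degree to eigenvector centrality as $t$ runs through its range. Apart from ties, these functions all connect the same two rankings. They may do so more or less directly, since two nodes can overtake each other several times along the way.

There is some evidence that the choice of $f$ matters. In the experiments of [7], Katz rankings varied less with the parameter than exponential ones. Deniskin and Benzi [11, Problem 4] asked whether two nodes always tie at least as often under exponential subgraph centrality as under its resolvent counterpart. In this paper we consider a general question, which does not seem to have been raised. *When is one function more stable than another on every graph, and is there a most stable function?*

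Our main result, Theorem 5.1, identifies this order on functions with a condition on their coefficients that does not involve graphs. It also shows that an inequality between total numbers of swaps on simple graphs forces the same inequality for each pair of nodes, in weighted and directed networks as well. Under a growth condition, satisfied by the exponential and by every series with a finite radius of convergence, the criterion becomes explicit.

We then determine the functions in the class of [7] that cannot be improved within that class. The logarithm is one of them, and the resolvent is not. We also show that the unweighted count of swaps is the only count by position that allows nontrivial comparisons. The problem of Deniskin and Benzi is answered affirmatively along the way.

The paper is organized as follows. Section 2 fixes the notation, and section 3 contains two lemmas on sign changes. Section 4 constructs the graphs needed for the main results, which are stated and proved in section 5. Section 6 treats PageRank and ties. Sections 7–9 contain a discussion, a review of related work and conclusions.

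## 2. Background and definitions

A *network* is a strongly connected loopless digraph with positive weights and at least two nodes. Its adjacency matrix is $A$, with spectral radius $\lambda_1$. Connected simple graphs, which are undirected and unweighted, are a special case.

### 2.1. Functional centrality measures

Following [7], let $\mathcal P$ be the class of series $f(z)=\sum_{k\ge0}f_kz^k$ with all $f_k>0$ and radius of convergence $R_f>0$. Let $\mathcal A\subset\mathcal P$ consist of the entire functions and of those with $R_f<\infty$ and $\sum f_kR_f^k=\infty$. This is the class $\mathcal P_\infty\cup\mathcal P^\infty$ for which the eigenvector limit is obtained in [7].

For $0<t<R_f/\lambda_1$, the score of a node $u$ is $\sum_k f_kt^kw_k(u)$. We treat two choices of $w_k$ together:

- *total $f$-communicability:* $w_k(u)=[A^k\mathbf 1]_u$, and we put $\kappa=1$;
- *$f$-subgraph centrality:* $w_k(u)=[A^k]_{uu}$, and we put $\kappa=2$.

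In both cases $w_k(u)$ is independent of $u$ for $k<\kappa$. One choice is fixed throughout, and all results hold for either. We call $f$ and $g$ *equivalent* if $f_k/g_k=Cb^k$ for all $k\ge\kappa$ and some $C,b>0$. Equivalent functions give the same rankings after a rescaling of $t$.

### 2.2. Profiles and swaps

For a real function $F$ on an interval $I$, let $S(F;I)$ be the supremum of all $m$ for which $F$ takes strictly alternating signs at $m+1$ points of $I$. We set $S(0;I)=0$. Note that a bound $S\le m$ is preserved under pointwise limits.

The *profile* of two nodes $u,v$ is the bounded sequence
$$p_j(u,v)=\lambda_1^{-j}\big(w_{\kappa+j}(u)-w_{\kappa+j}(v)\big),\qquad j\ge0 .$$
For a bounded sequence $p$, define
$$D_f[p](x)=\sum_{j\ge0}f_{\kappa+j}\,p_j\,x^j,\qquad 0\le x<R_f .$$
The scores of $u$ and $v$ differ by $t^\kappa D_f[p(u,v)](t\lambda_1)$. The number of *swaps* of $u$ and $v$, and the total over all pairs in a graph $G$, are
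$$N_f(u,v)=S\big(D_f[p(u,v)];(0,R_f)\big),\qquad L_f(G)=\sum_{\{u,v\}}N_f(u,v).$$
Thus $L_f(G)$ is the length, in Kendall's distance, of the path followed by the ranking. We write $f\preceq g$, and say that $f$ is *at least as stable* as $g$, if $L_f(G)\le L_g(G)$ for every connected simple graph $G$.

## 3. Sequences that diminish sign changes

Given a positive sequence $\gamma=(\gamma_j)_{j\ge0}$, let $T_\gamma$ be the linear map on real polynomials with $T_\gamma x^j=\gamma_jx^j$. We call $\gamma$ *diminishing* if
$$S(T_\gamma P;(0,\infty))\le S(P;(0,\infty))\quad\text{for every real polynomial }P.$$
In that case $P\ge0$ on $(0,\infty)$ implies $T_\gamma P\ge0$ there, because $T_\gamma$ preserves the sign of the leading coefficient. Taking $P=x^j(x-\gamma_{j+1}/\gamma_j)^2$ and evaluating at $x=1$, we see that the ratios $\gamma_{j+1}/\gamma_j$ are nondecreasing.

### 3.1. From polynomials to power series

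**Lemma 1.** *Let $\gamma$ be diminishing and let $b=\lim\gamma_{j+1}/\gamma_j\in(0,\infty]$. If the real series $F(x)=\sum\gamma_jc_jx^j$ converges for $|x|<R_0$, then $H(x)=\sum c_jx^j$ converges for $|x|<bR_0$, and*
$$S(F;(0,R_0))\le S(H;(0,bR_0)).$$

*Proof.* Fix $0<R<R_0$ and $0<q<1$, and put $\omega_j=R^{-j}/\gamma_j$. Then $c_j=O(\omega_j)$, and the ratios $\omega_{j+1}/\omega_j$ are nonincreasing with limit $1/(bR)$. This gives the convergence of $H$.

We may assume that $H\not\equiv0$ has finitely many sign changes. Let $x_1,\dots,x_m$ be those in $(0,bR)$. Write $H=PK$, where $P=\pm\prod(x-x_i)$ and $K=\sum k_jx^j\ge0$ on $(0,bR)$. If a series with coefficients $a_j=O(\omega_{j+i})$ vanishes at $\xi\in(0,bR)$, its quotient by $x-\xi$ has coefficients $\sum_{n>j}a_n\xi^{n-j-1}=O(\omega_{j+i+1})$. Hence $|k_j|\le C\omega_{j+m}$ for some constant $C$.

Let $X_n=\omega_{n+m}/\omega_{n+m+1}\le bR$. The monotonicity of the ratios gives
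$$|k_j|x^j\le C\omega_{n+m}\,x^n\,(x/X_n)^{j-n}\qquad(j\ge0,\ x>0).\tag{3.1}$$
It follows that the polynomial
$$K_n(x)=\sum_{j\le n}k_jx^j+\frac{C\omega_{n+m}}{(1-q)q^n}\,x^n$$
is nonnegative on $(0,\infty)$. Indeed, for $x\le qX_n$ we use $K(x)\ge0$ and sum (3.1) over $j>n$. For $x\ge qX_n$ we sum (3.1) over $j\le n$. Therefore $T_\gamma(PK_n)$ has at most $m$ sign changes.

The coefficient of $x^j$ in $PK_n$ equals $c_j$ for $j<n$, and is $O(q^{-n}\omega_j)$ for $n\le j\le n+m$. Consequently $T_\gamma(PK_n)\to F$ pointwise on $(0,qR)$, and $S(F;(0,qR))\le m$. Now let $q\to1$ and $R\to R_0$. ∎

### 3.2. Laguerre–Pólya functions

The Laguerre–Pólya functions that do not vanish at the origin are
$$\Phi(z)=Ce^{-cz^2+bz}\prod_i\Big(1+\frac z{\alpha_i}\Big)e^{-z/\alpha_i},\tag{3.2}$$
with real $C\ne0$, $b$ and $\alpha_i\neq0$, with $c\ge0$, and with $\sum\alpha_i^{-2}<\infty$. The product may be finite or empty. Let $\mathcal L$ consist of those that are positive on $[0,\infty)$, that is, with $C>0$ and all $\alpha_i>0$. This class is closed under products and contains $1/\Gamma(az+a')$ for $a,a'>0$.

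We need three classical facts.

- **(Stieltjes [1].)** A linear functional that is nonnegative on the polynomials that are nonnegative on $[0,\infty)$ is integration against a positive measure on $[0,\infty)$.
- **(Carleman, M. Riesz [1].)** If a measure $\nu$ on $[0,\infty)$ has moments with $\sum\nu_j^{-1/(2j)}=\infty$, then polynomials are dense in $L^2(\nu)$. This is the theorem for the real line, applied after the substitution $s=y^2$.
- **(Pólya–Schur [16].)** Let $\Psi$ be a real power series with $\Psi(0)\ne0$. If $\Psi(d/dy)\,y^n$ has only real zeros for every $n$, then $\Psi$ is of the form (3.2).

The next lemma is classical in substance. Part (i) is due to Laguerre, and part (ii) follows the method of Schoenberg [18] and Karlin [14]; see also [4]. We prove the form that we need.

**Lemma 2.** (i) *If $1/\gamma_j=\Phi(j)$ for some $\Phi\in\mathcal L$ and all $j\ge0$, then $\gamma$ is diminishing.*

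(ii) *The converse holds if $\sum_{j\ge1}\gamma_j^{-1/(2j)}=\infty$.*

*Proof.* To prove (i), first let $\Phi(z)=z+\alpha$ with $\alpha>0$, and put $F=T_\gamma P$. Then $(x^\alpha F)'=x^{\alpha-1}P$. If $F$ alternates at $x_0<\dots<x_m$, the mean value theorem on $[0,x_0],[x_0,x_1],\dots$ shows that $P$ has at least $m$ sign changes. A factor $Ce^{bz}$ only rescales $F$ and $x$. Every $\Phi\in\mathcal L$ is a pointwise limit of finite products of these factors, since $e^{-cz^2}=\lim\,[(1+y_n)e^{-y_n}]^n$ with $y_n=z\sqrt{2c/n}$. This proves (i).

To prove (ii), normalize $\gamma_0=1$. By Stieltjes' theorem, $T_\gamma P(x)=\int P(xs)\,d\mu(s)$ for a probability measure $\mu$ on $[0,\infty)$. Write $Th(x)=\int h(xs)\,d\mu(s)$. We claim that if $h=P\varrho^2$, with $P$ a polynomial and $\varrho$ a polynomially bounded real Borel function, then
$$S(Th;(0,\infty))\le S(P;(0,\infty)).\tag{3.3}$$

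Fix finitely many $x_i>0$. Let $\mu_i$ be the image of $\mu$ under $s\mapsto x_is$, and let $\nu=|P|\sum\mu_i$. By the Cauchy–Schwarz inequality, $\nu_j\le C^{j+1}\gamma_{2j}^{1/2}$. The terms $\gamma_j^{-1/(2j)}$ are nonincreasing, so their sum over even $j$ diverges, and $\sum\nu_j^{-1/(2j)}=\infty$. Choose real polynomials $q_n\to\varrho$ in $L^2(\nu)$. Then $T_\gamma(Pq_n^2)(x_i)\to Th(x_i)$ for each $i$, which proves (3.3).

Next, $\mu$ has no atom at $0$. To see this, let $h(0)=1$, $h=-K$ on $[1,2]$, and $h=0$ elsewhere, so that (3.3) applies with $P=1-2s$. We have
$$Th(x)=\mu(\{0\})-K\mu([1/x,2/x]).$$
This tends to $\mu(\{0\})$ at both ends of $(0,\infty)$. Since $\gamma_1>0$, it is negative somewhere when $K$ is large. An atom at $0$ would therefore give two sign changes, contradicting (3.3).

The function $M(z)=\int s^z\,d\mu(s)$ is analytic for $\operatorname{Re}z>0$. For a real polynomial $W$, apply (3.3) to $h(s)=sW(\log s)$, with $P$ having simple zeros at the sign changes of $h$. By Taylor's formula,
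$$Th(e^y)=e^y\,[M(1+d/dy)W](y).$$
Hence $M(1+d/dy)$ does not increase the number of sign changes of a polynomial on $\mathbb R$.

Let $\Psi(z)=1/M(1+z)$ near $z=0$. If $V$ has degree $n$ and $n$ distinct real zeros, then $W=\Psi(d/dy)V$ has degree $n$ and at least $n$ sign changes, so all its zeros are real. Letting $V\to y^n$, we conclude from the Pólya–Schur theorem that $\Psi$ is a Laguerre–Pólya function. So is its translate $\Phi(z)=\Psi(z-1)$, and $\Phi M=1$ for $\operatorname{Re}z>0$. Finally, $M(z)\to1$ as $z\to0+$. Thus $\Phi\in\mathcal L$ and $\Phi(j)=1/\gamma_j$ for all $j\ge0$. ∎

## 4. Graphs with prescribed profiles

To show that a comparison fails, we must turn a polynomial into a graph. Since $L_f(G)$ counts all pairs, we must also keep the remaining nodes from swapping. The following theorem does both.

**Theorem 4.1.** *Let $p^{(1)},\dots,p^{(m)}$ be convergent real sequences, where $m\ge2$, and let $\varepsilon>0$. There are a connected simple graph, nodes $u_1,\dots,u_m$ (the leaders), and a number $\eta>0$ such that*

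(i) $\sup_j\big|\eta\,p_j(u_i,u_{i'})-(p^{(i)}_j-p^{(i')}_j)\big|<\varepsilon$ *for all $i,i'$;*

(ii) *if $u$ is a leader and $v$ is not, then $p_j(u,v)>0$ for all $j$; if neither is a leader, then $p(u,v)$ is entrywise nonnegative or entrywise nonpositive;*

(iii) *every eigenvalue of $A$ other than $\lambda_1$ has modulus less than $\varepsilon\lambda_1$.*

*In particular, for every $f\in\mathcal P$ the leaders occupy the first $m$ places, and only pairs of leaders can swap.*

*Proof.* The graph will be a complete multipartite graph with a few edges removed. We first study the matrix that governs its walks.

*Step 1: the limiting matrix.* For $r\ge4$, let $s_l=r+l$ for $1\le l\le r$, and let
$$Q=\mathbf 1\mathbf s^T-\operatorname{diag}(\mathbf s).$$
This matrix is nonnegative and primitive. Its eigenvalues are the solutions of $\sum_l s_l/(\theta+s_l)=1$. There is one in each interval $(-s_{l+1},-s_l)$, and the last is the Perron root $\lambda\ge r(r-1)$. The $r-1$ remaining ratios $\theta/\lambda$ are therefore distinct and have modulus less than $2/(r-1)$.

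The vector $\mathbf 1$ generates the same Krylov space under $Q$ as under $\operatorname{diag}(\mathbf s)$, namely $\mathbb R^r$. Hence the sequences
$$\big(\mathbf d^T(Q/\lambda)^j\mathbf 1\big)_{j\ge0},\qquad \mathbf d\in\mathbb R^r,\tag{4.1}$$
are exactly the linear combinations of the constant sequence and the sequences $((\theta/\lambda)^j)$.

We claim that any given convergent sequence is uniformly close to a sequence (4.1) when $r$ is large. Constants are available, so it suffices to treat a sequence $a$ with $a_j=0$ for $j\ge n$. Choose $n$ of the small ratios, and let $y$ be the combination of their powers with $y_j=a_j$ for $j<n$. Then $y$ satisfies a linear recurrence of order $n$ whose coefficients have absolute values summing to at most
$$\delta_r=\Big(1+\frac{2}{r-1}\Big)^n-1.$$
Once $\delta_r\le1$, induction gives $|y_j|\le\delta_r\max_i|a_i|$ for $j\ge n$. Since $\delta_r\to0$, the claim follows.

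Put $\chi_0=1$ and $\chi_j=\kappa$ for $j\ge1$. Apply the claim to the sequences $(p^{(i)}_j/\chi_j)$. We obtain an $r$ with $2/(r-1)<\varepsilon$ and vectors $\mathbf d_i$, which we may take to be rational, such that
$$\sup_j\big|\chi_j\,\mathbf d_i^T(Q/\lambda)^j\mathbf 1-p_j^{(i)}\big|<\varepsilon/3 .\tag{4.2}$$
Choose $\eta>0$ so that every $\mathbf d_i/\eta$ is an integer vector. Then choose an integer $c$ so that all the numbers $c_{il}=c-[\mathbf d_i]_l/\eta$ are nonnegative.

*Step 2: the graph.* Take the complete multipartite graph with parts $V_0=\{u_1,\dots,u_m\}$ and $V_1,\dots,V_r$, where $|V_l|=Ns_l$. For each $i$ and each $l\ge1$, delete the edges from $u_i$ to the first $c_{il}$ nodes of $V_l$. For large $N$ the result is connected. Let $\lambda_N$ denote its spectral radius.

Divide the nodes into cells. Each leader, and each of the first $\max_{i,l} c_{il}$ nodes of every $V_l$, is a cell by itself. The rest of $V_l$ forms the $l$th *large cell*. Nodes in one cell have the same neighbors. Thus $A$ annihilates the vectors that sum to zero on every cell, and it acts on cellwise constant vectors through a matrix $B_N$ whose order does not depend on $N$. Listing the large cells first, we have
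$$B_N/N\to B=\begin{pmatrix}Q&0\\ *&0\end{pmatrix},$$
where a singleton cell in $V_l$, $l\ge1$, has the same row of $B$ as the $l$th large cell. It follows that $\lambda_N/N\to\lambda$ and that (iii) holds for large $N$.

Moreover,
$$(B_N/\lambda_N)^j\to(B/\lambda)^j\quad\text{uniformly in }j\ge0,\tag{4.3}$$
and these powers are uniformly bounded. Indeed, $\lambda$ is simple and strictly dominant. So for $j\ge1$ the left side is $\Pi_N+Z_N^j$, where the Perron projectors $\Pi_N$ converge and $Z_N$ converges to a matrix of spectral radius less than $1$.

For two nodes $u,v$, put $\mathbf z=\mathbf 1$ if $\kappa=1$, and $\mathbf z=A(\mathbf e_u+\mathbf e_v)$ if $\kappa=2$. By the symmetry of $A$,
$$p_j(u,v)=\big(A(\mathbf e_u-\mathbf e_v)\big)^T(A/\lambda_N)^j\,\mathbf z .\tag{4.4}$$
The vector $\mathbf z$ is nonnegative and cellwise constant, and its values depend only on the cells of $u$ and $v$. Let $\boldsymbol\zeta\in\mathbb R^r$ list its values on the large cells.

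*Step 3: two leaders.* Let $u=u_i$ and $v=u_{i'}$. The vector $A(\mathbf e_u-\mathbf e_v)$ is supported on singleton cells of $V_1,\dots,V_r$, and its entries on $V_l$ sum to $c_{i'l}-c_{il}$. On its support $\mathbf z$ equals $1$, while $\boldsymbol\zeta=\kappa\mathbf 1$. By (4.3) and (4.4),
$$\eta\,p_j(u_i,u_{i'})\to\chi_j(\mathbf d_i-\mathbf d_{i'})^T(Q/\lambda)^j\mathbf 1$$
uniformly in $j$. Together with (4.2), this gives (i) for large $N$.

*Step 4: the other pairs.* Two nodes of the same part $V_l$, $l\ge1$, have nested neighborhoods. Then $A(\mathbf e_u-\mathbf e_v)$ has one sign, and by (4.4) so does the profile.

Now let $u\in V_l$ and $v\in V_{l'}$ with $0\le l<l'$, and put $\mathbf y^{(j)}=(Q/\lambda)^j\boldsymbol\zeta$. Uniformly in $j$,
$$N^{-1}p_j(u,v)\to\Delta_j:=s_{l'}y^{(j)}_{l'}-s_ly^{(j)}_l ,$$
where the last term is absent if $l=0$. There are only finitely many pairs of cells, so it suffices to show that $\inf_j\Delta_j>0$.

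Since $\boldsymbol\zeta>0$ and $Q$ is primitive, the entries of all the $\mathbf y^{(j)}$ are bounded below by a positive constant. This settles the case $l=0$. For $l\ge1$ we have $\zeta_l=\zeta_{l'}=1$, so $\Delta_0=s_{l'}-s_l>0$. With $\Sigma_j=\sum_{i\ne l,l'}s_iy_i^{(j)}$, direct calculation gives
$$\lambda\big(y^{(j+1)}_l-y^{(j+1)}_{l'}\big)=\Delta_j,\qquad
\lambda\Delta_{j+1}=s_ls_{l'}\big(y^{(j)}_l-y^{(j)}_{l'}\big)+(s_{l'}-s_l)\Sigma_j .$$
By induction, $y^{(j)}_l\ge y^{(j)}_{l'}$ and $\lambda\Delta_{j+1}\ge(s_{l'}-s_l)\Sigma_j$ for all $j$. The last quantity is bounded away from zero, and (ii) follows. ∎

**Lemma 3.** *Let $g\in\mathcal P$. Let $P$ be a real polynomial with positive leading coefficient and $P(0)\ne0$. Suppose it has exactly $m$ positive zeros, all simple and less than $R_g$. Define the finitely supported sequence $p$ by $D_g[p]=P$. For every $\delta>0$ there are a connected simple graph $G$ and a sequence $e$ with $0\le e_j\le\delta$ such that*
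$$L_g(G)=m,\qquad L_f(G)=S\big(D_f[p+e];(0,R_f)\big)\quad\text{for all }f\in\mathcal P.$$

*Proof.* We may decrease $\delta$. Apply Theorem 4.1 to the sequences $(p_j+\delta/2)$ and $0$, with $\varepsilon=\delta/2$. This gives the second formula.

Fix $X\in(0,R_g)$ beyond the positive zeros of $P$. On $[X,R_g)$ we have $D_g[p+e]\ge P>0$. On $[0,X]$, the function $D_g[e]$ and its derivative are $O(\delta)$. For small $\delta$, therefore, $D_g[p+e]$ has exactly $m$ sign changes. ∎

## 5. Comparative stability of parameterized centrality measures

### 5.1. The stability order

We can now state the main result.

**Theorem 5.1.** *Let $f,g\in\mathcal P$ and $\gamma_j=f_{\kappa+j}/g_{\kappa+j}$. The following are equivalent:*

(i) *$f\preceq g$, that is, $L_f(G)\le L_g(G)$ for every connected simple graph $G$;*

(ii) *$N_f(u,v)\le N_g(u,v)$ for every pair of nodes of every network;*

(iii) *$\gamma$ is diminishing.*

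*These conditions hold whenever*

(iv) *there is a $\Phi\in\mathcal L$ with $g_k/f_k=\Phi(k-\kappa)$ for all $k\ge\kappa$.*

*They are equivalent to* (iv) *provided that*
$$\sum_{k\ge1}g_k^{1/(2k)}=\infty .\tag{5.1}$$

*Proof.* Assume (iii), and let $b=\lim\gamma_{j+1}/\gamma_j$. Then $\gamma_j^{1/j}\to b$, so $R_g=bR_f$. Lemma 1, with $c_j=g_{\kappa+j}p_j(u,v)$ and $R_0=R_f$, gives (ii). Clearly (ii) implies (i).

Suppose that (iii) fails. Then some polynomial $P$ has $m$ sign changes on $(0,\infty)$, while $T_\gamma P$ alternates at $m+2$ positive points. After changing the sign of $P$ if necessary, write $P=K\prod_{i=1}^m(x-x_i)$, with distinct $x_i>0$ and $K\ge0$ on $(0,\infty)$.

Adding a small positive constant to $K$ preserves the alternation and makes $K>0$ on $[0,\infty)$. Since $T_\gamma$ commutes with dilations, we may also assume that the $x_i$ lie below $R_g$ and that the alternation points lie below $R_f$.

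Now apply Lemma 3, noting that $D_f[p]=T_\gamma P$. For small $\delta$, the function $D_f[p+e]$ still alternates at the same points. Hence $L_f(G)>m=L_g(G)$, and (i) fails.

Lemma 2(i) shows that (iv) implies (iii). For the converse under (5.1), we check the hypothesis of Lemma 2(ii). Since $R_f>0$, we have $\gamma_j^{-1/(2j)}\ge c\,g_{\kappa+j}^{1/(2j)}$ with $c>0$. The terms of (5.1) that are smaller than $k^{-2}$ have a finite sum. The other terms satisfy $g_k^{1/(2(k-\kappa))}\ge c'g_k^{1/(2k)}$ for $k>\kappa$, with $c'>0$. Therefore $\sum\gamma_j^{-1/(2j)}=\infty$. ∎

**Remark 1.** Condition (5.1) holds if $R_g<\infty$, because its terms then do not tend to zero. It also holds for the Mittag-Leffler function $E_\beta(z)=\sum z^k/\Gamma(\beta k+1)$ when $0<\beta\le2$, and in particular for $E_1(z)=e^z$.

**Remark 2.** If $f\preceq g$ and $g\preceq f$, then the ratios $\gamma_{j+1}/\gamma_j$ are both nondecreasing and nonincreasing. So $f$ and $g$ are equivalent, and $\preceq$ is a partial order on equivalence classes.

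Applying the theorem to the usual families gives the following corollary.

**Corollary 1.** *For $s,s',\alpha,\beta>0$, the comparisons in Table 1 hold. Moreover, for every $m\ge1$ there is a connected simple graph on which the resolvent makes no swap and the exponential makes exactly $2m$.*

**Table 1.** Comparative stability of some centrality functions.

| $f$ | $g$ | $f\preceq g$ holds |
|---|---|---|
| $(1-z)^{-s}$ | $e^z$ | always |
| $(1-z)^{-1}$ | $E_\beta$ | always |
| $1-\log(1-z)$ | $(1-z)^{-1}$ | always |
| $(1-z)^{-s}$ | $(1-z)^{-s'}$ | if and only if $s'-s\in\{0,1,2,\dots\}$ |
| $E_\alpha$ | $E_\beta$ with $\beta\le2$ | if and only if $\beta/\alpha\in\{1,2,3,\dots\}$ |

*Proof.* Up to a positive constant, $g_k/f_k=\phi(k)$ for $k\ge1$, where $\phi(z)$ is, row by row,
$$\frac1{\Gamma(z+s)},\qquad\frac1{\Gamma(\beta z+1)},\qquad z,\qquad\frac{\Gamma(z+s')}{\Gamma(z+s)},\qquad\frac{\Gamma(\alpha z+1)}{\Gamma(\beta z+1)} .$$
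In the first three rows $\phi(z+\kappa)\in\mathcal L$. The same is true in the fourth row if $s'-s$ is a nonnegative integer. If $\beta=n\alpha$, Gauss's multiplication formula turns the fifth function into
$$Cn^{-\beta z}\prod_{i=1}^{n-1}\Gamma\Big(\frac{\beta z+i}{n}\Big)^{-1},$$
so again $\phi(z+\kappa)\in\mathcal L$.

Conversely, suppose that $f\preceq g$ in one of the last two rows. By Theorem 5.1, some $\Phi\in\mathcal L$ agrees with $\phi(z+\kappa)$ at the nonnegative integers. The logarithms of both functions are analytic and $O(1+|z|^2)$ for $\operatorname{Re}z\ge0$. By Carlson's theorem [8], an analytic function of polynomial growth in this half-plane that vanishes at the nonnegative integers is zero. So the two functions coincide, and $\phi$ is entire. The pole of its numerator at $-s'$, respectively $-1/\alpha$, must then be a pole of its denominator. This is the stated condition.

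For the last assertion, take $f=(1-z)^{-1}$ and $g=e^z$, so that $T_\gamma P(x)=\int_0^\infty P(xs)s^\kappa e^{-s}\,ds$. Let $P_0=\prod_{i=1}^m(x-i)^2$. The polynomial $T_\gamma P_0$ has a positive minimum on $[0,\infty)$. For small $\varepsilon>0$, therefore, $P=P_0-\varepsilon$ has $2m$ simple positive zeros while $T_\gamma P>0$. Lemma 3 gives the graph. ∎

### 5.2. Functions that cannot be improved

We call $g\in\mathcal A$ *undominated* if every $f\in\mathcal A$ with $f\preceq g$ is equivalent to $g$.

**Theorem 5.2.** *A function $g\in\mathcal A$ is undominated if and only if*
$$R_g<\infty\quad\text{and}\quad\sum_{k\ge1}\frac{g_kR_g^k}{k}<\infty .\tag{5.2}$$
*No function in $\mathcal P$ is at least as stable as all the others, and the same is true within $\mathcal A$.*

*Proof.* For any $g\in\mathcal P$, let $f_0=1$ and $f_k=g_k/k$ for $k\ge1$. Then $f\preceq g$, by (iv) with $\Phi(z)=z+\kappa$, and $f$ is not equivalent to $g$. With Remark 2, this proves the assertion about $\mathcal P$. If $g\in\mathcal A$ violates (5.2), then $f\in\mathcal A$, so $g$ is dominated.

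Now assume (5.2), and let $f\in\mathcal A$ satisfy $f\preceq g$. By Remark 1, condition (iv) holds with some $\Phi$ as in (3.2). As $x\to\infty$,
$$(\log\Phi)'(x)=b-2cx-\sum_i\frac{x}{\alpha_i(x+\alpha_i)}$$
tends monotonically to a limit $\theta\ge-\infty$, and $R_f=e^\theta R_g$. Since $R_f>0$, the limit is finite. Hence $c=0$, $\sum1/\alpha_i<\infty$, and
$$\Phi(z)=Ce^{\theta z}\prod_i(1+z/\alpha_i).$$
If this product has a factor, then $f_kR_f^k=O(g_kR_g^k/k)$ is summable, which contradicts $f\in\mathcal A$. So it is empty, and $f$ is equivalent to $g$.

Finally, $1-\log(1-z)$ and $(1-z)^{-1/2}$ are inequivalent members of $\mathcal A$ that satisfy (5.2). A most stable member of $\mathcal A$ would be equivalent to both. ∎

### 5.3. Weighting swaps by position

In applications, changes near the top of a ranking matter most. It is natural to charge a cost $\pi_\ell$ for a swap *at position $\ell$*, meaning an exchange of the nodes in places $\ell$ and $\ell+1$. On $n$ nodes, the intersection distance used in [7] charges $\pi_\ell=1/(n\ell)$. The number of changes of the top node corresponds to $\pi=(1,0,0,\dots)$.

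**Theorem 5.3.** *Let $f,g\in\mathcal P$ be inequivalent, and let $\ell\ge1$. There is a connected simple graph on which the two rankings start in the same order, end in the same order, and make exactly three swaps each. Under $f$ these occur at positions $\ell,\ell+1,\ell$. Under $g$ they occur at positions $\ell+1,\ell,\ell+1$.*

*Consequently, if the costs $\pi_\ell$ are not all equal, each of $f$ and $g$ has the larger total cost on some graph.*

*Proof.* Since $f_k/g_k$ is not geometric for $k\geq\kappa$, there is a $k=\kappa+j$, $j\ge0$, for which the two numbers
$$\tau_h=\frac{h_{k+1}}{\sqrt{h_kh_{k+2}}},\qquad h\in\{f,g\},$$
are different. Let $\tau$ lie strictly between them. Choose $\rho>0$ so small that $x_h=\rho\sqrt{h_k/h_{k+2}}<R_h$ for both $h$. Define sequences $U$ and $W$ by
$$U_j=-\rho^2,\quad U_{j+2}=1,\qquad W_j=-\rho\tau,\quad W_{j+1}=1,$$
all other entries being zero. Then $D_h[U]$ changes from negative to positive at $x_h$, and
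$$D_h[W](x_h)=\rho h_kx_h^j(\tau_h-\tau).$$

Fix points $0<x_h^-<x_h<x_h^+<R_h$. Choose $\sigma$ with the sign of $\tau_f-\tau$, so small that $|\sigma|\tau<\rho$ and $|\sigma D_h[W]|<|D_h[U]|$ at $x_h^\pm$. Let $Y_i=-1$ for $i\le j$ and $Y_i=1$ for $i>j$. Apply Theorem 4.1 with $\varepsilon=\delta$ to
$$p^{(1)}=-U-\delta Y,\qquad p^{(2)}=\sigma W,\qquad p^{(3)}=U+\delta Y,$$
together with $\ell-1$ constant sequences $K,2K,\dots$. For large $K$ and small $\delta$, these extra leaders hold the first $\ell-1$ places in a fixed order.

For $1\le a<a'\le3$, the profile of $(u_{a'},u_a)$ is negative at the indices up to $j$ and positive from index $j+2$ on. Hence $x^{-j-1}D_h[p(u_{a'},u_a)](x)$ is strictly increasing, and each of the three pairs swaps at most once.

For small $\delta$, the order is $u_1u_2u_3$ at $x_h^-$ and $u_3u_2u_1$ at $x_h^+$. At $x_f$ the node $u_2$ is first of the three under $f$, and at $x_g$ it is last of the three under $g$. The two paths are therefore
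$$123\to213\to231\to321\qquad\text{and}\qquad123\to132\to312\to321 .$$
Their costs differ by $\pi_\ell-\pi_{\ell+1}$. Exchanging the roles of $f$ and $g$ gives a graph on which the difference has the opposite sign. ∎

## 6. The case of PageRank

For the resolvent and the exponential, the comparison extends to arbitrary matrices and preference vectors, and it controls ties as well as swaps. The underlying fact is the classical bound on the zeros of a Laplace transform [17, Part V].

**Theorem 6.1.** *Let $M$ be a real square matrix with spectral radius $\rho(M)$, and let $\mathbf y,\mathbf v$ be real vectors. If $F(\alpha)=\mathbf y^T(I-\alpha M)^{-1}\mathbf v$ is not identically zero, its number of distinct zeros in $(0,1/\rho(M))$ is at most the number of sign changes of $\mathbf y^T e^{tM}\mathbf v$ on $(0,\infty)$.*

*Proof.* The function $\alpha F(\alpha)$ vanishes at $0$ and at each zero of $F$. Its derivative takes both signs between consecutive zeros, so it has at least as many sign changes as $F$ has positive zeros. Now
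$$(\alpha F)'=\sum_j(j+1)!\,c_j\alpha^j,\qquad c_j=\mathbf y^TM^j\mathbf v/j!\,.$$
Since $1/\Gamma(z+2)\in\mathcal L$, Lemmas 2(i) and 1 complete the proof. ∎

Let $M$ be column-stochastic, let $\mathbf v$ be a probability vector, and let $\mathbf y=\mathbf e_u-\mathbf e_{u'}$. Then $u$ and $u'$ swap no more often under PageRank, $(1-\alpha)(I-\alpha M)^{-1}\mathbf v$, than under heat kernel PageRank [10], $e^{-t}e^{tM}\mathbf v$.

For an undirected graph, take instead $M=A$, $\mathbf y=\mathbf e_u-\mathbf e_{u'}$ and $\mathbf v=\mathbf e_u+\mathbf e_{u'}$. Unless they tie identically, two nodes then tie for no more parameter values under resolvent subgraph centrality than under exponential subgraph centrality. This answers Problem 4 of [11].

## 7. Discussion

Condition (iv) of Theorem 5.1 has a simple interpretation. Dividing the coefficients by $k+a$, with $a>-\kappa$, replaces each score difference at $t$ by a weighted average of the differences at smaller parameter values, up to a constant factor. This operation cannot create swaps. Under (5.1), every universal gain in stability comes from repeating it, rescaling the parameter and passing to limits.

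This accounts for the integers in Table 1. The functions $E_\alpha$ with $0<\alpha<1$ lie between the resolvent and the exponential [3], and one might expect their stability to vary monotonically with $\alpha$. It does not. The function $E_{1/2}$ never makes more swaps than the exponential, whereas $E_{2/5}$ does so on some graph.

The spectral gap, which governs the approach to the eigenvector limit in [7], has no effect on the stability order. By Theorem 4.1(iii), a comparison that fails does so on graphs whose other eigenvalues are arbitrarily small relative to $\lambda_1$.

The observation in [7] that Katz rankings are steadier than exponential ones is thus true on every network when the path is measured in Kendall's distance. By Theorem 5.3, it is not true on every graph when the path is measured in the intersection distance.

Our results have three limitations. They concern the whole parameter range, and not a finite grid of values. The graphs of section 4 are dense, and we have not estimated their size. Finally, for entire $g$ that violate (5.1), we have the criterion (iii) but no explicit description of the sequences that satisfy it.

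## 8. Related work

Swaps between two nodes, under the name of interlacing, were studied by Bartesaghi et al. [5] and by Deniskin and Benzi [11]. The latter bounded their number by $d-1$ for exponential and resolvent subgraph centrality on simple graphs with $d$ distinct eigenvalues, and one of their proofs uses total positivity. Their Problem 4 is the closest earlier question to ours. It concerns one pair of functions and, as section 6 shows, needs only classical tools.

Aprahamian, Higham and Higham [2] chose the Katz parameter so as to match exponential scores. Arrigo and Durastante [3] developed the Mittag-Leffler centralities. We know of no earlier necessary condition for one centrality function to be more stable than another.

Bressan and Peserico [9] constructed digraphs whose top $k$ nodes take all $k!$ orders under PageRank as the damping factor varies. They also used the comparison of walk contributions, length by length, to obtain orders that hold for all damping factors. Theorem 4.1 is in the same spirit. It applies to simple undirected graphs, covers closed walks, controls all lengths uniformly, and prevents every other pair from swapping.

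The description of zero-diminishing sequences is an old problem of Laguerre and Karlin [14]. A version for zeros on the whole real line was solved under a growth restriction by Bakan, Craven, Csordas and Golub [4]; see also [13]. We claim no novelty for the method of Lemma 2. The condition that $1/\alpha$ be an integer also appears in Simon's theorem on the total positivity of positive stable semigroups [19], which is the analytic counterpart of the last row of Table 1.

## 9. Conclusions

We have characterized the pairs of functions for which one walk-based ranking makes no more swaps than the other on every connected simple graph. The criterion depends only on the ratio of their coefficients, and under (5.1) it is interpolation by a function in $\mathcal L$. The logarithm is more stable than the resolvent, which is more stable than the exponential. Within the class $\mathcal A$ the logarithm cannot be improved, although no function is best. All comparisons between inequivalent functions disappear when swaps are given nonconstant weights according to their position.

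## References

[1] N. I. Akhiezer, *The Classical Moment Problem*, Oliver & Boyd, 1965.

[2] M. Aprahamian, D. J. Higham, and N. J. Higham, Matching exponential-based and resolvent-based centrality measures, *J. Complex Networks* 4 (2016), 157–176.

[3] F. Arrigo and F. Durastante, Mittag-Leffler functions and their applications in network science, *SIAM J. Matrix Anal. Appl.* 42 (2021); arXiv:2103.12559.

[4] A. Bakan, T. Craven, G. Csordas, and A. Golub, Weakly increasing zero-diminishing sequences, *Serdica Math. J.* 22 (1996), 547–570.

[5] P. Bartesaghi, M. Benzi, G. P. Clemente, R. Grassi, and E. Estrada, Risk-dependent centrality in economic and financial networks, *SIAM J. Financial Math.* 11 (2020), 526–565.

[6] M. Benzi and C. Klymko, Total communicability as a centrality measure, *J. Complex Networks* 1 (2013), 124–149.

[7] M. Benzi and C. Klymko, On the limiting behavior of parameter-dependent network centrality measures, *SIAM J. Matrix Anal. Appl.* 36 (2015), 686–706, with supplementary materials.

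[8] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[9] M. Bressan and E. Peserico, Choose the damping, choose the ranking?, *J. Discrete Algorithms* 8 (2010), 199–213.

[10] F. Chung, The heat kernel as the pagerank of a graph, *Proc. Natl. Acad. Sci. USA* 104 (2007), 19735–19740.

[11] N. Deniskin and M. Benzi, New results and open problems on subgraph centrality, *J. Comb.* 14 (2023); arXiv:2111.06944.

[12] E. Estrada and J. A. Rodríguez-Velázquez, Subgraph centrality in complex networks, *Phys. Rev. E* 71 (2005), 056103.

[13] J. Forsgård, D. Novikov, and B. Shapiro, A tropical analog of Descartes' rule of signs, arXiv:1510.03257.

[14] S. Karlin, *Total Positivity*, Vol. I, Stanford University Press, 1968.

[15] L. Katz, A new status index derived from sociometric analysis, *Psychometrika* 18 (1953), 39–43.

[16] G. Pólya and I. Schur, Über zwei Arten von Faktorenfolgen in der Theorie der algebraischen Gleichungen, *J. Reine Angew. Math.* 144 (1914), 89–113.

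[17] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*, Springer, 1976.

[18] I. J. Schoenberg, On Pólya frequency functions II: Variation-diminishing integral operators of the convolution type, *Acta Sci. Math. (Szeged)* 12 (1950), 97–106.

[19] T. Simon, Total positivity in stable semigroups, *Constr. Approx.* 44 (2016), 103–120.
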